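\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,times,hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{condition}{C}
\numberwithin{equation}{section}
\newcommand{\Etr}{E^{tr}}
\newcommand{\Ete}{E^{te}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title{Importance-Weighted Information Criteria with Size-Dependent Trimming: Faster Rates and Minimax Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{CII} showed that the importance-weighted orthogonal greedy algorithm (IWOGA), stopped by an information criterion, predicts at the rate $d_n^{(1+2\xi)/(1+\xi)}$ in high-dimensional misspecified regression under covariate shift. Here $\xi$ measures sparsity, and $d_n$ depends on the known order $q$ of a bounded moment of the density ratio. We let the trimming level of the weights vary with the model size, and we compare the resulting fits by a pairwise importance-weighted information criterion (PIWIC). IWOGA + PIWIC satisfies a nonasymptotic oracle inequality. It attains the earlier rate under fewer assumptions and adapts to an unknown $q\le1$. Its rate is faster by a power of $n$ whenever $q<1$ and linear combinations of the test inputs have more than $2+2\xi$ bounded moments. We prove that the new rate is minimax, logarithmic factors included, for every finite number of moments. In particular, the threshold $2+2\xi$ is sharp.
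\end{abstract}

\section{Introduction}

A regression model is often selected on one population and then used on another for which no responses are available. Under covariate shift, the two populations have different input distributions but the same conditional distribution of the response. If the model is misspecified, their best linear predictors differ. The usual correction weights the training data by the ratio $w$ of the input densities \citep{Shimodaira}. Large weights inflate the variance, so they are commonly trimmed or flattened. \citet{MPW} and \citet{Gogolashvili} study such corrections for kernel regression. More recently, \citet{ZXZ} average over flattening levels for a fixed dimension and bounded $w$, and \citet{LSW} study weighted partial least squares for nonsparse models.

For sparse high-dimensional models, \citet{II} introduced IWOGA, a version of the orthogonal greedy algorithm with trimmed weights. (We rely on the account of that manuscript in \citet{CII}.) Building on \citet{Ing}, \citet{CII} proved that stopping IWOGA by the high-dimensional importance-weighted information criterion (HDIWIC) gives a prediction error of order
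\[
\min_m\{m^{-(1+2\xi)}+md_n^2\}\asymp d_n^{(1+2\xi)/(1+\xi)}
\]
without knowledge of the sparsity index $\xi$. The sequence $d_n$ depends on an order $q$ for which $w$ has a bounded moment under the test distribution. Their procedure is tuned to $q$ and uses one trimming level for all model sizes. Their theorem is the closest earlier result to ours, and the best one we know for this problem.

This paper shows that a single trimming level can be wasteful when $q<1$, which is the range where $w$ may have infinite variance. Suppose that standardized linear combinations of the test inputs have bounded moments of order $r\ge2$. For $r=2$ this is no restriction. The bias due to trimming then has a bound that does not grow with the model size, whereas the variance does grow. Larger models should therefore be trimmed more heavily. We construct a criterion, PIWIC, that selects among fits with different trimming levels. For $q\le1$ and $p$ covariates, its prediction error is of order $(n^{-1}\log p)^{\varrho}$ up to powers of $\log n$, where
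\begin{equation}\label{exponent}
\frac1\varrho=1+\frac1{1+2\xi}+\frac{1-q}{2q}\cdot\frac{\bar r}{\bar r-1},\qquad \bar r=\max\{r,\,2+2\xi\}.
\end{equation}
The earlier rate corresponds to $\bar r=2+2\xi$. For example, if $q=1/3$ and $\xi=0$, the exponent rises from $1/4$ to $3/10$ for $r=4$, and to $1/3$ for Gaussian test inputs. The procedure does not use $\xi$ or the value of $q\le1$. It also dispenses with two assumptions of \citet{CII}: an $\ell_1$ bound on regressions among the covariates, and a tail condition on the training noise. Matching lower bounds show that \eqref{exponent} cannot be improved.

The two regimes have counterparts in robust statistics. With $1+q$ noise moments, the squared error of adaptive Huber regression is linear in the sparsity \citep{SZF}, like $md_n^2$. Under directional moment bounds, the squared error of mean estimation grows sublinearly in the dimension \citep{CTBJ}. We also borrow several devices. The bound on the trimming bias is a resilience argument \citep{SCV}, and the trimmed mass is estimated as in \citet{Bottou}. Selection by penalized pairwise comparisons follows \citet{Lepski} and \citet{BB}. The greedy iterations are analyzed in the manner of \citet{SSZ} and \citet{Zhang}; see also \citet{Kozbur} for forward regression without $\ell_1$ conditions on the design.

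Section \ref{s21} sets up the problem and recalls the earlier theorem. Section \ref{s22} defines PIWIC and gives the upper bounds. Section \ref{s3} gives the lower bounds and shows that the input $r$ cannot be dispensed with. Section \ref{s4} contains the proofs.

\section{Convergence rate of IWOGA + PIWIC}
\subsection{Framework: notation and assumptions}\label{s21}

We observe $n\ge3$ independent copies of $(y,x)\in\mathbb R\times\mathbb R^p$ from the training distribution, and $\Pn$ denotes the average over this sample. The dimension $p$ and all distributions may depend on $n$. The symbols $\Etr$ and $\Ete$ denote expectation over a new training or test observation. The conditional law of $y$ given $x$ is the same in both populations. The input densities $f^{tr}$ and $f^{te}$ have a common support, on which $w=f^{te}/f^{tr}\in(0,\infty)$. Thus $\Ete g=\Etr[wg]$.

Put $z=(z_0,\dots,z_p)^\top=(1,x^\top)^\top$. Let $\theta=(\alpha,\beta^\top)^\top$ be the coefficient vector of the best linear predictor of $y$ in the test population, and let $\varepsilon=y-\theta^\top z$. Then $\Ete[z\varepsilon]=0$, but $E[\varepsilon\mid x]$ need not vanish. Let $\mu$ and $\Sigma$ be the test mean and covariance matrix of $x$, and set
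\[
\|u\|^2=\Ete(u^\top z)^2,\qquad u\in\mathbb R^{p+1}.
\]
As in \citet{CII}, a predictor $\hat f$ is assessed by its modified conditional prediction error, $\mathrm{MCPE}(\hat f)=\Ete(\hat f(x)-\theta^\top z)^2$. For $\hat f(x)=\hat\theta^\top z$, this equals $\|\hat\theta-\theta\|^2$.

For a trimming level $b>0$, define
\[
v_b=\min\{w,b\},\qquad \hat R(\vartheta;b)=\Pn[v_b(y-\vartheta^\top z)^2].
\]
IWOGA at level $b$ starts from the weighted fit of the intercept. Each iteration finds an index $j$ for which the $v_b$-weighted regression of the current residual on $(1,x_j)$ has the smallest residual sum of squares. It adds $j$ to the model and minimizes $\hat R(\cdot\,;b)$ over the intercept and the selected coefficients. Ties are broken arbitrarily. Normalizing the weights does not change the algorithm.

The following conditions involve a fixed constant $L\ge2$.

\begin{condition}\label{c1}
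$p\ge3$ and $\log p\le Ln^\gamma$ for some fixed $\gamma\in(0,1)$.
\end{condition}
\begin{condition}\label{c2}
$\Ete\exp(|\varepsilon/L|^\eta)\le2$ for some $\eta\in(0,2]$, and $\max_j\Ete\exp(z_j^2/L^2)\le2$.
\end{condition}
\begin{condition}\label{c3}
$\Ete w^q\le L$ for some $q>0$.
\end{condition}
\begin{condition}\label{c4}
$\lambda_{\min}(\Sigma)\ge1/L$ and $\|\theta\|_1\le L$.
\end{condition}
\begin{condition}\label{c5}
For some $\xi\ge0$, $\|\beta_J\|_1\le L\|\beta_J\|_2^{2\xi/(1+2\xi)}$ for all $J\subset\{1,\dots,p\}$.
\end{condition}

For large $n$ and a suitable $L$, all five follow from the assumptions of \citet{CII}. In particular, they bound $|\alpha|+\|\beta\|_2$, and (C\ref{c5}) turns this into a bound on $\|\theta\|_1$. Write $\ell=\log n$, $c_n=(n^{-1}\log p)^{1/2}$ and
\[
d_n=\begin{cases}c_n^{2q/(1+q)}\ell^{1/\eta+1/2},&q\le1,\\ c_n,&q>1.\end{cases}
\]
We quote their result for comparison only.

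\begin{theorem}[Theorem 2.2 of \citet{CII}]\label{old}
Let $K_n$ be a sufficiently small multiple of $d_n^{-1}$. Assume (C\ref{c1})--(C\ref{c5}), $p\to\infty$, and
\begin{equation}\label{extra}
\max_{1\le\sharp J\le K_n,\ j\notin J}\|\Sigma_{J,J}^{-1}\Sigma_{J,j}\|_1\le L,\qquad
\Etr\exp\bigl(|y-E[y\mid x]|^\eta/L^\eta\bigr)\le2 .
\end{equation}
Run IWOGA at their trimming level, which is tuned to $q$, and choose $k\le K_n$ by HDIWIC with a sufficiently large penalty constant. Then the MCPE is $O_p(d_n^{(1+2\xi)/(1+\xi)})$.
\end{theorem}

We will not assume \eqref{extra}. Our results are indexed by a number $r\in[2,\infty]$ with the following meaning.

\begin{condition}\label{c6}
Whenever $\|u\|=1$, we have $\Ete|u^\top z|^r\le L^r$ if $r<\infty$, and $\Ete\exp\{(u^\top z)^2/L^2\}\le2$ if $r=\infty$.
\end{condition}

Condition (C\ref{c6}) always holds with $r=2$. It holds with $r=\infty$ for Gaussian test inputs with any mean and covariance matrix.

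\subsection{Main results}\label{s22}

We first take $w$ to be known, as in Theorem \ref{old}. Let $\delta=n^{-1}\log(np)$ and $\cB=\{1,2,4,\dots\}\cap[1,n]$. The stochastic error and the lost test mass at level $b$ are described by
\[
\sigma_b^2=\delta\,\Etr v_b^2+\delta^2b^2,\qquad \tau_b=1-\Etr v_b .
\]
For integers $k\ge1$, put
\[
\Phi_k(\tau)=\begin{cases}\min\{k\ell\tau^2,\ \tau^{2-2/r}\},&r<\infty,\\ \ell\tau^2,&r=\infty,\end{cases}
\]
and
\begin{equation}\label{pen}
\pi(k,b)=\ell^{2/\eta}\{k\ell\sigma_b^2+\Phi_k(\tau_b)\},\qquad \pi_k=\min_{b\in\cB}\pi(k,b).
\end{equation}
Let $\hat\pi(k,b)$ be given by the same formula with
\[
\hat\sigma_b^2=\delta\,\Pn v_b^2+\delta^2b^2,\qquad \hat\tau_b=(1-\Pn v_b)_+
\]
in place of $\sigma_b^2$ and $\tau_b$. The trimming level and the penalty for size $k$ are
\begin{equation}\label{tune}
b_k\in\arg\min_{b\in\cB}\hat\pi(k,b),\qquad \hat\pi_k=\hat\pi(k,b_k).
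\end{equation}

Fix a constant $s\ge1$, and let $K$ be the largest $k$ with $sk\hat\pi_k\le1$. If there is none, set $K=0$ and $\hat\theta=0$. For $1\le k\le K$, let $\hat\theta_k$ be the output of $k$ iterations of IWOGA at level $b_k$, and write $\hat R_k=\hat R(\cdot\,;b_k)$. Residual sums of squares with different weights are not comparable, so we compare two fits using the weights of the one with the larger index:
\[
\Lambda(k,k')=\hat R_{k\vee k'}(\hat\theta_k)-\hat R_{k\vee k'}(\hat\theta_{k'})+s(\hat\pi_k-\hat\pi_{k'}).
\]
The criterion and the selected fit are
\[
\mathrm{PIWIC}(k)=\max_{1\le k'\le K}\Lambda(k,k'),\qquad
\hat k\in\arg\min_{1\le k\le K}\mathrm{PIWIC}(k),\qquad \hat\theta=\hat\theta_{\hat k}.
\]
If all $b_k$ coincide, this minimizes $\hat R_k(\hat\theta_k)+s\hat\pi_k$, an additive form of HDIWIC. Since $\hat\pi_k\ge k/n^2$, we have $K\le n$. The procedure needs at most $1+\log_2n$ greedy paths and runs in polynomial time.

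Let $t_m$ be the $\ell_1$ norm of $\beta$ after its $m$ largest entries in absolute value are removed, with $t_m=0$ for $m\ge p$. The first result needs neither a moment condition on $w$ nor a decay rate for $\beta$.

\begin{theorem}\label{oracle}
Assume (C\ref{c2}), (C\ref{c4}) and (C\ref{c6}). There are constants $s_0$ and $C$, depending only on $L$ and $\eta$, such that for $s\ge s_0$, with probability at least $1-3/n$,
\begin{equation}\label{oi}
\|\hat\theta-\theta\|^2\le Cs\min_{m\ge1}\Bigl\{\frac{t_m^2}{m}+\pi_m\Bigr\}.
\end{equation}
\end{theorem}

To state the resulting rate, put $a=1+2\xi$ and
\[
(\kappa,g_n)=\begin{cases}
\Bigl(\dfrac{2q-2q/r}{1+q-2q/r},\ \ \ell^{1/\eta}(\ell c_n^2)^{\kappa/2}\Bigr),&q\le1,\ r<\infty,\\[3mm]
\bigl(2q/(1+q),\ d_n\bigr),&q\le1,\ r=\infty,\\[1mm]
(1,\ d_n),&q>1.
\end{cases}
\]
In all cases $0<\kappa\le\min\{1,2q/(1+q)\}$. Define
\begin{equation}\label{psi}
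\psi_n=\min\Bigl\{d_n^{\frac{1+2\xi}{1+\xi}},\ g_n^{\frac{2a}{a+\kappa}}\Bigr\}.
\end{equation}
When it is known that $q>1$, we replace \eqref{tune} by
\begin{equation}\label{tune2}
b_k=\delta^{-1/2}\ell^{-1/\eta},\qquad \hat\pi_k=k\delta .
\end{equation}

\begin{theorem}\label{rate}
Assume (C\ref{c1})--(C\ref{c6}). Use \eqref{tune} if $q\le1$ and \eqref{tune2} if $q>1$. There are constants $s_0$ and $C$, independent of $n$, such that for $s\ge s_0$ and all large $n$,
\[
P\bigl(\|\hat\theta-\theta\|^2\le Cs\,\psi_n\bigr)\ge1-3/n .
\]
For $q\le1$, neither the procedure nor $s_0$ depends on $q$ or $\xi$.
\end{theorem}

The first term in \eqref{psi} is the rate of Theorem \ref{old}. Taking $r=2$ therefore gives that rate for every $q>0$ without \eqref{extra}. For $q\le1$ and up to powers of $\ell$, the two terms in \eqref{psi} are powers of $c_n^2$ whose exponents have reciprocals
\[
1+\frac1a+\frac{1-q}{2q}\cdot\frac{a+1}{a}
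\qquad\text{and}\qquad
1+\frac1a+\frac{1-q}{2q}\cdot\frac{r}{r-1},
\]
where $r/(r-1)=1$ for $r=\infty$. This gives \eqref{exponent}. By (C\ref{c1}), there is then a constant $c>0$ with
\[
\psi_n=O\bigl(n^{-c}\,d_n^{(1+2\xi)/(1+\xi)}\bigr)\qquad\text{whenever }q<1\text{ and }r>2+2\xi .
\]

\begin{remark}
A finer analysis of IWOGA + HDIWIC would not yield Theorem \ref{rate}. That method selects at most $K_n\asymp d_n^{-1}$ variables. Suppose that $\beta$ has $2\lceil K_n\rceil$ equal nonzero entries with sum one, so that (C\ref{c5}) holds with $\xi=0$. Its MCPE is then at least $1/(4L\lceil K_n\rceil)\asymp d_n$. For Gaussian test inputs and $q<1$, Theorem \ref{rate} gives the smaller order $d_n^{(2+2q)/(1+3q)}$.
\end{remark}

\begin{remark}
If $q>1$ but this is not known, \eqref{tune} attains the rate for $q=1$, losing only a power of $\log n$. As with HDIWIC, the penalty constant must exceed a threshold that depends on the constants in the assumptions.
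\end{remark}

Finally, suppose that only a positive estimate $\check w$ of $w$ is available. It may depend on the training sample. Put $\check v_b=\min\{\check w,b\}$. For a given $\rho_n\in(0,1]$, let $\Omega_n$ be the event that, for all $b\in\cB$ and $0\le i,j\le p$,
\begin{equation}\label{estw}
\max\Bigl\{\ell^{1/\eta+1/2}\,\Pn|\check v_b-v_b|,\ |\Pn(\check v_b-v_b)z_iz_j|,\ |\Pn(\check v_b-v_b)z_j\varepsilon|\Bigr\}\le\rho_n .
\end{equation}
This requirement is modeled on those in Theorem 2.3 of \citet{CII}. It is not implied by them, since it concerns every level in $\cB$.

\begin{theorem}\label{est}
In the procedure based on \eqref{tune}, replace $v_b$ by $\check v_b$ and add $k\rho_n^2$ to $\hat\pi(k,b)$. Under the assumptions of Theorem \ref{oracle}, inequality \eqref{oi} holds with $\pi_m+m\rho_n^2$ in place of $\pi_m$, with probability at least $P(\Omega_n)-3/n$. Under (C\ref{c1})--(C\ref{c6}) with $q\le1$, the resulting bound is at most $Cs\{\psi_n+\rho_n^{(1+2\xi)/(1+\xi)}\}$ for large $n$.
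\end{theorem}

\section{Lower bounds on the convergence rate}\label{s3}

Without covariate shift, minimax rates over $\ell_{1/(1+\xi)}$ balls are of order $c_n^{(1+2\xi)/(1+\xi)}$ \citep{RWY}. The case $q>1$ of the next theorem is essentially this known fact. The case $q\le1$ determines the cost of a heavy-tailed density ratio. The infimum is over all predictors, linear or not, including those that know both input densities.

\begin{theorem}\label{lower}
Fix $q>0$, $\eta\in(0,2]$, $\xi\ge0$ and $r\in[2,\infty]$. Let $L$ be sufficiently large, and assume (C\ref{c1}) and $p\ge n$. Put $\psi_n^*=\psi_n/\ell$ if $r=\infty$ and $q\le1$, and $\psi_n^*=\psi_n$ otherwise. There is $c>0$ such that, for all large $n$,
\[
\inf_{\hat f}\ \max_{\mathcal P_n}\ P\bigl(\mathrm{MCPE}(\hat f)\ge c\,\psi_n^*\bigr)\ge\frac12
\]
for some finite family $\mathcal P_n$ of covariate shift models. The members of $\mathcal P_n$ have the same $f^{tr}$ and the same $f^{te}$, and each satisfies (C\ref{c2})--(C\ref{c6}) and \eqref{extra}.
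\end{theorem}

Hence, for $p\ge n$, IWOGA + PIWIC is minimax up to a constant for every finite $r$. For $r=\infty$ and $q\le1$, a gap of one factor $\log n$ remains.

When $r=2$ and $q\le1$, we have $\kappa=q$ and $g_n^2\ge d_n^{1+q}$, so the first term in \eqref{psi} is the minimum once $d_n\le1$. Thus the rate in Theorem \ref{old}, including its logarithmic factor, cannot be improved under the assumptions of that theorem alone. More generally, its exponent cannot be improved when $r\le2+2\xi$.

Our procedure takes $r$ as an input. The next theorem shows that the training sample and $w$ are not enough to adapt to $r$ and $\xi$ together.

\begin{theorem}\label{noadapt}
Let $0<q<1$ and $p\ge n$, and let $L$ and $n$ be sufficiently large. There are two models with the same function $w$, both satisfying (C\ref{c2})--(C\ref{c6}). The first has $(\xi,r)=(0,\infty)$. The second has $r=2$ and $\beta=0$, so that $\xi$ is arbitrary. For every predictor $\hat f$ based on the training sample and $w$, at least one of the two models satisfies
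\[
P\bigl(\mathrm{MCPE}(\hat f)\ge(2n)^{-q/(1+q)}/16\bigr)\ge1/4 .
\]
\end{theorem}

If $\log p=n^{o(1)}$, this error exceeds $\psi_n$ by a power of $n$ both for $(\xi,r)=(0,\infty)$ and for $r=2$, $\xi>0$.

\section{Proofs of Theorems \ref{oracle}--\ref{est}, \ref{lower} and \ref{noadapt}}\label{s4}

Section \ref{s41} bounds the stochastic error and the trimming bias, and then analyzes IWOGA + PIWIC deterministically. Section \ref{s42} deduces the upper bounds, and Section \ref{s43} proves the lower bounds. The letters $C$ and $c$ denote positive constants that may change from line to line. We use the notation
\[
A_k=t_k^2/k,\qquad N_k(u)=\|u\|+k^{-1/2}\|u\|_1,\qquad D(u;b)=\hat R(\theta+u;b)-\hat R(\theta;b),
\]
and
\[
\Delta_b=\max_{0\le i,j\le p}\max\bigl\{|(\Pn-\Etr)v_bz_iz_j|,\ |(\Pn-\Etr)v_bz_j\varepsilon|\bigr\}.
\]
The function $\Phi_k$ is nondecreasing, with $\Phi_k(2\tau)\le4\Phi_k(\tau)$ and $\Phi_k(\tau)\le k\ell\tau^2$. Hence
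\begin{equation}\label{phi}
\Phi_k(\tau+\sigma)\le4\Phi_k(\tau)+4k\ell\sigma^2,\qquad \tau,\sigma\ge0 .
\end{equation}

\subsection{Some preliminary lemmas}\label{s41}

\begin{lemma}\label{conc}
Assume (C\ref{c2}).
\begin{itemize}
\item[(i)] With probability at least $1-3/n$, for all $b\in\cB$,
\[
\Delta_b\le C\ell^{1/\eta+1/2}\sigma_b,\qquad |\hat\tau_b-\tau_b|\le7\sigma_b,\qquad \sigma_b/8\le\hat\sigma_b\le8\sigma_b,
\]
where $C=C(L,\eta)$.
\item[(ii)] If (C\ref{c3}) holds with $q>1$ and $b=\delta^{-1/2}\ell^{-1/\eta}$, then $\Delta_b\le C(L,\eta,q)\delta^{1/2}$ with probability at least $1-3/n$.
\end{itemize}
\end{lemma}

\begin{proof}
We use Bernstein's inequality \citep[Theorem 2.10]{BLM} in the following form. If $\Etr|X|^m\le\frac12m!\,VB^{m-2}$ for all integers $m\ge2$, then
\begin{equation}\label{bern}
|(\Pn-\Etr)X|\le(8V\delta)^{1/2}+4B\delta
\end{equation}
outside an event of probability $2(np)^{-4}$. Each part applies \eqref{bern} to at most $8np^2$ variables, so these events have total probability at most $2/n$.

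We first remove large values of $\varepsilon$. Put $T=L(8\ell)^{1/\eta}$, $\bar\varepsilon=\varepsilon I_{\{|\varepsilon|\le T\}}$ and $\Xi=w\|z\|_\infty|\varepsilon-\bar\varepsilon|$. By (C\ref{c2}) and Jensen's inequality, $\Ete\|z\|_\infty^2\le L^2\log(2p+2)\le Cn\delta$. Also $\Ete(\varepsilon-\bar\varepsilon)^2\le(\Ete\varepsilon^4)^{1/2}(2n^{-8})^{1/2}\le Cn^{-4}$. Thus $\Etr\Xi\le C(n\delta)^{1/2}n^{-2}$. By Markov's inequality, with probability at least $1-1/n$, for all $b$ and $j$,
\begin{equation}\label{rem}
|(\Pn-\Etr)v_bz_j(\varepsilon-\bar\varepsilon)|\le\Pn\Xi+\Etr\Xi\le C(\delta/n)^{1/2}\le C\min\{\delta,\delta^{1/2}\}.
\end{equation}

(i) Let $U$ satisfy $\Ete e^{|U|}\le2n$. On $\{|U|>4\ell\}$ we have $|U|^m\le2^mm!\,e^{|U|/2}\le2^mm!\,n^{-2}e^{|U|}$. Since $v_b^2\le bw$ and $b/n\le\delta b^2$,
\[
\Etr|v_bU|^m\le b^{m-2}\bigl\{(4\ell)^m\Etr v_b^2+2^{m+1}m!\,b/n\bigr\}\le m!\,(4\ell)^mb^{m-2}\sigma_b^2/\delta .
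\]
As $b\delta\le\sigma_b$, \eqref{bern} gives $|(\Pn-\Etr)v_bU|\le32\ell\sigma_b$. We apply this with $U=z_iz_j/L^2$ and with $U=\ell^{1/2}z_j\bar\varepsilon/(LT)$. The first choice has $\Ete e^{|U|}\le2$. The second has $|U|\le\ell+z_j^2/L^2$, so $\Ete e^{|U|}\le2n$. Together with \eqref{rem}, $\delta\le\sigma_b$ and $\ell\le\ell^{1/\eta+1/2}$, this bounds $\Delta_b$.

Next apply \eqref{bern} to $v_b$ and $v_b^2/b$, with $V=\sigma_b^2/\delta$ and $B=b$. Both deviations are at most $7\sigma_b$. The first bounds $|\hat\tau_b-\tau_b|$. The second gives $|\hat\sigma_b^2-\sigma_b^2|\le7b\delta\sigma_b$, and hence $|\hat\sigma_b-\sigma_b|\le7b\delta\le7\min\{\hat\sigma_b,\sigma_b\}$.

(ii) Let $X=v_bz_iz_j$, or let $X=v_bz_j\bar\varepsilon$ and $i=0$. Put $q'=q/(q-1)$. H\"older's inequality with exponents $q,2q',2q'$, together with (C\ref{c2}) and (C\ref{c3}), gives
\[
\Etr|X|^m\le(bT)^{m-2}\,\Ete[w(1+\varepsilon^2)|z_iz_j|^m]\le(bT)^{m-2}C^mm! .
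\]
Since $bT\le C\delta^{-1/2}$, the claim follows from \eqref{bern} and \eqref{rem}.
\end{proof}

\begin{lemma}\label{bias}
Assume (C\ref{c2}) and (C\ref{c6}). For $b>0$ and $k\ge1$, put $\Gamma=k\Delta_b^2+\ell^{2/\eta}\Phi_k(\tau_b+1/n)$. Then, with $C=C(L,\eta)$, for all $u\in\mathbb R^{p+1}$,
\[
\bigl|D(u;b)-\|u\|^2\bigr|\le C\bigl\{\Gamma^{1/2}N_k(u)+(k\Gamma)^{1/2}N_k(u)^2\bigr\}.
\]
\end{lemma}

\begin{proof}
Let $F=(u^\top z)^2-2\varepsilon u^\top z$ and $\omega=1-v_b/w\in[0,1]$. Then $\Ete F=\|u\|^2$, $\Ete\omega=\tau_b$, and
\[
D(u;b)-\|u\|^2=(\Pn-\Etr)v_bF-\Ete\omega F .
\]
The first term is at most $\Delta_b(\|u\|_1^2+2\|u\|_1)$ in absolute value. This is of the required size because $\|u\|_1\le k^{1/2}N_k(u)$.

For the second term, put $\bar\tau=\tau_b+1/n$. If $W\ge0$, $\Ete e^W\le2$ and $\nu\ge1$, then splitting at $W=2\ell$ gives
\begin{equation}\label{split}
\Ete\omega W^\nu\le(2\ell)^\nu\tau_b+(\Ete W^{2\nu})^{1/2}(2n^{-2})^{1/2}\le C_\nu\ell^\nu\bar\tau .
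\end{equation}
Hence $\Ete\omega\varepsilon^2\le C\ell^{2/\eta}\bar\tau$ and $\Ete\omega z_j^2\le C\ell\bar\tau$. By Minkowski's inequality, $\Ete\omega(u^\top z)^2\le C\ell\bar\tau\|u\|_1^2$. Condition (C\ref{c6}) gives a second bound on the same quantity. It is $L^2\bar\tau^{1-2/r}\|u\|^2$ for $r<\infty$, by H\"older's inequality, and $C\ell\bar\tau\|u\|^2$ for $r=\infty$, by \eqref{split}. With $H=\Phi_k(\bar\tau)/\bar\tau$, the two bounds yield
\[
\Ete\omega(u^\top z)^2\le CHN_k(u)^2 .
\]
Since $H\le k\ell\bar\tau$ and $\ell\le\ell^{2/\eta}$, we have $H^2\le k\ell\Phi_k(\bar\tau)\le k\Gamma$. Finally, by the Cauchy--Schwarz inequality,
\[
(\Ete\omega\varepsilon u^\top z)^2\le C\ell^{2/\eta}\bar\tau HN_k(u)^2\le C\Gamma N_k(u)^2 .\qedhere
\]
\end{proof}

The next lemma does not use the particular form of the weights or penalties. Write $D_k(u)=\hat R_k(\theta+u)-\hat R_k(\theta)$.

\begin{lemma}\label{det}
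Assume (C\ref{c2}) and (C\ref{c4}). Let each $\hat R_k$ be a least squares criterion with positive weights. Suppose that $\hat\pi_k>0$ is nondecreasing and that $\hat\pi_k/k$ is nonincreasing. Suppose also that, for some $C_0\ge1$ and all $k$ and $u$,
\begin{equation}\label{key}
\bigl|D_k(u)-\|u\|^2\bigr|\le C_0\bigl\{\hat\pi_k^{1/2}N_k(u)+(k\hat\pi_k)^{1/2}N_k(u)^2\bigr\}.
\end{equation}
Then there are $s_0$ and $C$, depending only on $C_0$ and $L$, such that for $s\ge s_0$,
\[
\|\hat\theta-\theta\|^2\le Cs\min_{m\ge1}(A_m+\hat\pi_m).
\]
\end{lemma}

\begin{proof}
Write $\cE_k=\|\hat\theta_k-\theta\|^2$. Note that $A_k$ is nonincreasing and that $\Ete z_j^2\le L^2$.

\medskip\noindent{\sc Step I: empirical and test errors of sparse vectors.}
Let $k\le K$, and let $\vartheta$ have at most $k$ nonzero slopes. Write $u=\vartheta-\theta=(u_0,\tilde u^\top)^\top$. Since $\|u\|^2=(u_0+\mu^\top\tilde u)^2+\tilde u^\top\Sigma\tilde u$,
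\begin{equation}\label{eig}
\|\tilde u\|_2^2\le L\|u\|^2,\qquad |u_0|\le\|u\|+L\|\tilde u\|_1 .
\end{equation}
Separating the nonzero slopes of $\vartheta$ and the $k$ largest entries of $\beta$ from the other coordinates gives $\|\tilde u\|_1\le(2kL)^{1/2}\|u\|+t_k$. Thus $N_k(u)^2\le C_1(\|u\|^2+A_k)$ for some $C_1=C_1(L)\ge1$.

Put $C_2=C_0^2C_1$ and $s_0=16C_0^2C_1^2$. Since $k\hat\pi_k\le1/s$, the second term on the right of \eqref{key} is at most $(\|u\|^2+A_k)/4$. The first is at most $(\|u\|^2+A_k)/4+C_2\hat\pi_k$. Therefore
\begin{equation}\label{two}
\bigl|D_k(u)-\|u\|^2\bigr|\le\tfrac12\|u\|^2+A_k+C_2\hat\pi_k .
\end{equation}
Let $v$ denote the weights in $\hat R_k$. In \eqref{key}, take $u$ to be $t$ times the $j$th coordinate vector, divide by $t^2$ and let $t\to\infty$. This gives
\begin{equation}\label{diag}
\Pn vx_j^2\le M:=L^2+C_0(L+1)^2 .
\end{equation}

\medskip\noindent{\sc Step II: the greedy iterations.}
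Fix an integer $C_3>128M(16L+4/3)$. We claim that
\begin{equation}\label{greedy}
\cE_k\le4(A_m+C_2\hat\pi_k)\qquad\text{whenever }C_3m\le k\le K .
\end{equation}
Let $\vartheta_i$ and $J_i$, $0\le i\le k$, be the fits and models produced by IWOGA for $\hat R_k$. The numbers $e_i=D_k(\vartheta_i-\theta)$ are nonincreasing. Put $\Pi=A_m+C_2\hat\pi_k$. If $e_k\le\Pi$, then \eqref{greedy} follows from \eqref{two}. Suppose instead that $e_i>\Pi$ for all $i\le k$. Then \eqref{eig} and \eqref{two} give
\begin{equation}\label{g1}
\|\beta_{J_i^c}\|_2^2\le L\|\vartheta_i-\theta\|^2\le4Le_i .
\end{equation}
Let $\gamma_i=\max_j|\Pn vx_j(y-\vartheta_i^\top z)|$. Convexity of $\hat R_k$ and the normal equations imply $e_i\le2\gamma_i\|\beta_{J_i^c}\|_1$. The greedy choice and \eqref{diag} imply $e_i-e_{i+1}\ge\gamma_i^2/M$. Hence
\begin{equation}\label{g2}
e_i^2\le4M(e_i-e_{i+1})\|\beta_{J_i^c}\|_1^2,\qquad 0\le i<k .
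\end{equation}

For $\nu\in\mathbb Z$, let $I_\nu=\{0\le i<k:4^{-\nu-1}<e_i\le4^{-\nu}\}$. Below, $\nu$ and $\nu'$ range over the indices of the nonempty sets. Let $O_\nu=J_{\min I_\nu}^c$; these sets decrease as $\nu$ increases. Summing \eqref{g2} over $I_\nu$ gives $4^{-2\nu-2}\,\sharp I_\nu\le4M4^{-\nu}\|\beta_{O_\nu}\|_1^2$. Let $S$ index the $\min\{m,p\}$ largest entries of $\beta$ in absolute value. Then
\begin{equation}\label{count}
k=\sum_\nu\sharp I_\nu\le128M\sum_\nu4^\nu\bigl(\|\beta_{S\cap O_\nu}\|_1^2+t_m^2\bigr).
\end{equation}
Every $\nu$ in the sum satisfies $4^\nu<1/\Pi$, and $t_m^2\le m\Pi$. Thus $\sum_\nu4^\nu t_m^2\le4m/3$.

Let $S_\nu$ be the set of $j\in S$ for which $\nu$ is the largest index with $j\in O_\nu$. These sets are disjoint, and $S\cap O_\nu=\bigcup_{\nu'\ge\nu}S_{\nu'}$. By \eqref{g1}, $\|\beta_{S_\nu}\|_1\le(4L\,\sharp S_\nu)^{1/2}2^{-\nu}$. The Cauchy--Schwarz inequality now yields
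\[
\sum_\nu4^\nu\|\beta_{S\cap O_\nu}\|_1^2
\le4L\sum_\nu\Bigl(\sum_{\nu'\ge\nu}2^{\nu-\nu'}(\sharp S_{\nu'})^{1/2}\Bigr)^2
\le8L\sum_\nu\sum_{\nu'\ge\nu}2^{\nu-\nu'}\sharp S_{\nu'}\le16Lm .
\]
So \eqref{count} gives $k<C_3m$, a contradiction. This proves \eqref{greedy}.

\medskip\noindent{\sc Step III: the pairwise comparisons.}
Fix $k\le K$, and put $B_k=\frac32\cE_k+2A_k+2s\hat\pi_k$. For any $k'\le K$, apply \eqref{two} with index $k\vee k'$ to both $\hat\theta_k$ and $\hat\theta_{k'}$. Since $A_{k\vee k'}\le A_k$ and $2C_2\hat\pi_{k\vee k'}\le s(\hat\pi_k+\hat\pi_{k'})$, we obtain
\[
\Lambda(k,k')\le B_k-\tfrac12\cE_{k'} .
\]
Because $\Lambda$ is antisymmetric,
\[
\tfrac12\cE_{\hat k}-B_k\le\Lambda(\hat k,k)\le\mathrm{PIWIC}(\hat k)\le\mathrm{PIWIC}(k)\le B_k .
\]
Hence $\cE_{\hat k}\le4B_k$ for every $k\le K$. Take $k=C_3m$, and use \eqref{greedy} and $\hat\pi_{C_3m}\le C_3\hat\pi_m$. This gives
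\begin{equation}\label{almost}
\cE_{\hat k}\le C(A_m+s\hat\pi_m),\qquad 1\le m\le m_0:=\lfloor K/C_3\rfloor .
\end{equation}

\medskip\noindent{\sc Step IV: the range $m>m_0$.}
If $m_0\ge1$, then $K+1\le2C_3m_0$, and the maximality of $K$ gives
\[
A_{m_0}\le\frac{L^2}{m_0}\le\frac{2C_3L^2}{K+1}\le2C_3L^2s\hat\pi_{K+1}\le4C_3^2L^2s\hat\pi_{m_0}.
\]
So \eqref{almost} at $m_0$ implies $\cE_{\hat k}\le Cs\hat\pi_m$ for all $m>m_0$.

If $m_0=0$, then $K<C_3$, so $s\hat\pi_m\ge s\hat\pi_1\ge s\hat\pi_{C_3}/C_3>C_3^{-2}$. It therefore suffices to bound the error by a constant. For $K=0$ the error is $\|\theta\|^2\le L^4$. For $K\ge1$, the inequality $\hat R_1(\hat\theta_1)\le\hat R_1(0)$, together with \eqref{two} and $s\hat\pi_1\le1$, gives $\cE_1\le C$. Then $\cE_{\hat k}\le4B_1\le C$.
\end{proof}

\subsection{Proofs of Theorems \ref{oracle}, \ref{rate} and \ref{est}}\label{s42}

\begin{proof}[Proof of Theorem \ref{oracle}]
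Work on the event of Lemma \ref{conc}(i). By \eqref{phi}, for all $k$ and all $b\in\cB$,
\[
C^{-1}\pi(k,b)\le\hat\pi(k,b)\le C\pi(k,b).
\]
Since $1/n\le\sigma_b$, \eqref{phi} also shows that the quantity $\Gamma$ in Lemma \ref{bias} is at most $C\pi(k,b)$. Taking $b=b_k$ gives \eqref{key} with $C_0=C_0(L,\eta)$. For each $b$, $\hat\pi(k,b)$ is nondecreasing in $k$ and $\hat\pi(k,b)/k$ is nonincreasing. Both properties pass to the minimum over $b$. Lemma \ref{det} and $\hat\pi_m\le C\pi_m$ now give \eqref{oi}.
\end{proof}

For the rest of the paper, let $m_n=\lceil\psi_n^{-1/a}\rceil$. Under (C\ref{c1}), $\psi_n\le1$ and $c_n\le1$ for large $n$. The number $\psi_n^{-1/a}$ is the larger of the solutions of $m^{-a}=md_n^2$ and $m^{-a}=m^\kappa g_n^2$. Both solutions are at most $1/c_n$, because $d_n\ge c_n$, $g_n\ge c_n^\kappa$ and $\kappa\le1\le a$. Consequently,
\begin{equation}\label{mn}
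\psi_n\le\min\{m_nd_n^2,\ m_n^\kappa g_n^2\}\le2\psi_n,\qquad m_n\le2\psi_n^{-1/a}\le2/c_n .
\end{equation}

\begin{proof}[Proof of Theorem \ref{rate}]
We first show that
\begin{equation}\label{approx}
A_m\le Cm^{-a}.
\end{equation}
For $\xi=0$ this follows from $t_m\le L$. For $\xi>0$, apply (C\ref{c5}) to the complement $J$ of the $m$ largest entries, where $m\ge0$. Since $\|\beta_J\|_2^2\le(t_m-t_{m+1})t_m$, we get $t_m-t_{m+1}\ge ct_m^{1+1/\xi}$. By convexity, $t_{m+1}^{-1/\xi}\ge t_m^{-1/\xi}+c/\xi$ as long as $t_{m+1}>0$. Hence $t_m\le Cm^{-\xi}$, which is \eqref{approx}.

Let $q\le1$. By (C\ref{c3}), $\tau_b\le P^{te}(w>b)\le Lb^{-q}$ and $\Etr v_b^2\le\Ete v_b\le Lb^{1-q}$. Put $b'=\delta^{-1/(1+q)}$, which lies in $[1,n]$ for large $n$. For $1\le b\le b'$ we have $\delta^2b^2\le\delta b^{1-q}$. Rounding $b$ down to $\cB$ therefore gives
\begin{equation}\label{pib}
\pi_m\le C\ell^{2/\eta}\{m\ell\delta b^{1-q}+\Phi_m(b^{-q})\},\qquad 1\le b\le b' .
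\end{equation}
The choice $b=b'$ yields
\begin{equation}\label{p1}
\pi_m\le Cm\ell^{1+2/\eta}\delta(b')^{1-q}=Cm\ell^{1+2/\eta}\delta^{2q/(1+q)} .
\end{equation}
If $m\ell\delta\le1$, we also have
\begin{equation}\label{p2}
\pi_m\le\begin{cases}C\ell^{2/\eta}(m\ell\delta)^\kappa,&r<\infty,\\ C\ell^{1+2/\eta}(m\delta)^\kappa,&r=\infty.\end{cases}
\end{equation}
For $r=\infty$, take $b=(m\delta)^{-1/(1+q)}$ in \eqref{pib}. For $r<\infty$, let $b''=(m\ell\delta)^{-1/(1+q-2q/r)}\ge1$, so that
\[
m\ell\delta(b'')^{1-q}=(b'')^{-q(2-2/r)}=(m\ell\delta)^\kappa .
\]
If $b''\le b'$, take $b=b''$ in \eqref{pib}. Otherwise use \eqref{p1} and $(b')^{1-q}\le(b'')^{1-q}$.

Let $q>1$, and take $b$ as in \eqref{tune2}. Again $\tau_b\le Lb^{-q}$, so (C\ref{c1}) gives $\ell^{1+2/\eta}(\tau_b+1/n)^2\le\delta$ for large $n$. On the event of Lemma \ref{conc}(ii), it follows that $\Gamma\le Ck\delta$. Lemmas \ref{bias} and \ref{det} then give \eqref{oi} with $m\delta$ in place of $\pi_m$. In this case we read $\pi_m$ as $m\delta$ below.

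It remains to choose $m$ in \eqref{oi}. Put $\kappa_0=\min\{1,2q/(1+q)\}$ and $\iota=\kappa_0^2/\{2(a+\kappa_0)\}$. If $p\ge n^\iota$, then $\delta\le Cc_n^2$, and $m_n\ell\delta\le1$ for large $n$ by \eqref{mn}. The bounds above and \eqref{mn} give
\[
A_{m_n}+\pi_{m_n}\le Cm_n^{-a}+C\min\{m_nd_n^2,\ m_n^\kappa g_n^2\}\le C\psi_n .
\]
If $p<n^\iota$, take $m=p$. Then $A_p=0$ and $\pi_p\le C\ell^{2+2/\eta}n^{\iota-\kappa_0}$. Since $d_n^2\ge n^{-\kappa_0}$, $g_n^2\ge n^{-\kappa}$ and $\kappa\le\kappa_0\le1$, we have $\psi_n\ge n^{-\kappa_0a/(a+\kappa_0)}=n^{2\iota-\kappa_0}$. So $\pi_p\le\psi_n$ for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{est}]
Work on the intersection of $\Omega_n$ and the event of Lemma \ref{conc}(i). Let $\check\sigma_b$ and $\check\tau_b$ be the versions of $\hat\sigma_b$ and $\hat\tau_b$ based on $\check v_b$, and put $\rho'=\ell^{-1/\eta-1/2}\rho_n$. By \eqref{estw}, $|\check\tau_b-\hat\tau_b|\le\rho'$ and
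\[
|\check\sigma_b^2-\hat\sigma_b^2|\le2b\delta\rho'\le(\check\sigma_b+\hat\sigma_b)\rho',
\]
so $|\check\sigma_b-\hat\sigma_b|\le\rho'$. By \eqref{phi}, the new penalty is within constant factors of $\pi(k,b)+k\rho_n^2$. Replacing $v_b$ by $\check v_b$ changes $D(u;b)$ by at most $\rho_n(\|u\|_1^2+2\|u\|_1)$. Hence \eqref{key} holds for the new weights and penalties. These penalties have the same monotonicity properties as before, so Lemma \ref{det} gives the first claim. For the second, take $m$ to be the smaller of $\lceil\rho_n^{-1/(1+\xi)}\rceil$ and the index chosen in the preceding proof, and use \eqref{approx}.
\end{proof}

\subsection{Proofs of Theorems \ref{lower} and \ref{noadapt}}\label{s43}

Both proofs use a region of test probability $\tau\in(0,1]$ that the training sample seldom visits. In the test population, let $G_0,\dots,G_p$ be independent standard normal variables, and put $G=(G_1,\dots,G_p)^\top$. Let $U=I_{\{G_1\in B\}}$, where $P^{te}(G_1\in B)=\tau$. We will always have $x_1=G_1$. The training distribution is obtained by multiplying the density of $G_1$ by one constant on $B$ and another on $B^c$, so that
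\[
P^{tr}(U=1)=\tau^{1+1/q}.
\]
The conditional law of all other variables given $G_1$ is unchanged. The likelihood ratio depends only on $x_1$, so this is a covariate shift model. Moreover, $w=\tau^{-1/q}$ when $U=1$ and $w\le1$ when $U=0$. Thus $\Ete w^q\le2$, and (C\ref{c3}) holds. We write $\one_I\in\mathbb R^p$ for the indicator vector of a set $I$.

\begin{proof}[Proof of Theorem \ref{lower}]
On the rare region, the covariates will move together in groups of size $h$. Condition (C\ref{c6}) limits $h$, and this limit produces the two terms of \eqref{psi}.

\medskip\noindent{\sc Step I: parameters.}
Write $m=m_n$. We choose $\tau$, $h$ and two amplitudes $\lambda$ and $Y$, and then set $N=\lceil m/h\rceil$ and $W=h\tau^2\lambda^2Y^2$.

(a) If $q\le1$ and $r<\infty$, let $\tau=\max\{\tau',\tau''\}$, where
\[
\tau'=c_n^{2q/(1+q)},\qquad \tau''=(m\ell c_n^2)^{1/(1+1/q-2/r)},
\]
and let
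\[
h=\min\{m,\lfloor\tau^{-2/r}/\ell\rfloor\},\qquad \lambda^2=Y^\eta=\log(1/\tau).
\]
By (C\ref{c1}) and \eqref{mn}, $n^{-1}\le\tau\le n^{-c}$ for large $n$. Hence $h\ge1$, $c\ell\le\log(1/\tau)\le\ell$ and $h\lambda^2\le\tau^{-2/r}$. We also have $\tau^{1+1/q}\le Nc_n^2$. Indeed, the left side equals $c_n^2$ if $\tau=\tau'$, and it equals $m\ell c_n^2\tau^{2/r}\le mc_n^2/h$ if $\tau=\tau''$. By \eqref{mn},
\[
W\ge c\min\{m(\tau')^2\ell^{1+2/\eta},\ (\tau'')^{2-2/r}\ell^{2/\eta}\}=c\min\{md_n^2,\ m^\kappa g_n^2\}\ge c\psi_n .
\]

(b) If $q\le1$ and $r=\infty$, let $h=\lambda=1$, $\tau=(mc_n^2)^{q/(1+q)}$ and $Y^\eta=\log(1/\tau)$. Then $\tau\le n^{-c}$, $\tau^{1+1/q}=Nc_n^2$ and $W\ge cm^\kappa g_n^2/\ell\ge c\psi_n/\ell$.

(c) If $q>1$, let $\tau=h=\lambda=Y=1$. Then $W=1$, and $\psi_n\le Nc_n^2$ by \eqref{mn}.

In each case $W\ge c_1\psi_n^*$ for a constant $c_1\in(0,1]$. Define $\phi\in(0,1/5]$ by $\phi^2=c_1\psi_n^*/(25W)$. In each case,
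\begin{equation}\label{par}
Nh\le2m,\qquad \tau\lambda^2h\le1,\qquad n\tau^{1+1/q}\phi^2\le\tfrac1{25}N\log p,
\end{equation}
and both $\Ete e^{\lambda^2U}$ and $\Ete e^{Y^\eta U}$ are at most $3$.

\medskip\noindent{\sc Step II: the models.}
Let $Q=\lfloor(p-1)/(Nh)\rfloor$. Since $Nh\le4n^{1/2}$ and $p\ge n$, we have $Q\ge p^{1/2}/5$ for large $n$. Choose disjoint sets $I_{ij}\subset\{2,\dots,p\}$ of size $h$, for $1\le i\le N$ and $1\le j\le Q$. Let $\zeta_{ij}$ be independent symmetric signs, independent of $(G_0,G)$. For a word $\mathbf j=(j_1,\dots,j_N)\in\{1,\dots,Q\}^N$, let $\chi\in\{-1,1\}$ satisfy
\[
E[\chi\mid G_0,G,\zeta]=\phi\sin\Bigl(N^{-1/2}\sum_{i=1}^N\zeta_{ij_i}\Bigr),
\]
and set
\[
x=G+\lambda U\sum_{i,j}\zeta_{ij}\one_{I_{ij}},\qquad y=YU\chi+G_0 .
\]
The input densities are positive and do not depend on $\mathbf j$. In the test population, $x$ and $y$ are centered, and
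\[
\Sigma=\mathrm{Id}+\tau\lambda^2\sum_{i,j}\one_{I_{ij}}\one_{I_{ij}}^\top,\qquad
\Ete[xy]=\tau\lambda Y\phi\,\mu_N\sum_i\one_{I_{ij_i}},
\]
where $\mu_N=\sin(N^{-1/2})\cos^{N-1}(N^{-1/2})$. Hence $\alpha=0$ and
\[
\beta=\beta^{\mathbf j}=\frac{\tau\lambda Y\phi\,\mu_N}{1+\tau\lambda^2h}\sum_i\one_{I_{ij_i}} .
\]
Since $\cos^{N-1}(N^{-1/2})\ge(1-1/(2N))^{N-1}\ge1/2$, we have $1/9\le N\mu_N^2\le1$. With \eqref{par}, this gives
\begin{equation}\label{size}
c_1\psi_n^*/900=W\phi^2/36\le\|\beta\|_2^2\le W\phi^2\le\psi_n .
\end{equation}

\medskip\noindent{\sc Step III: the assumptions.}
The vector $\beta$ has at most $2m$ nonzero entries. By \eqref{size} and \eqref{mn},
\[
\|\beta_J\|_1\le(2m)^{1/2}\|\beta_J\|_2\le(2m)^{1/2}\psi_n^{1/(2a)}\|\beta_J\|_2^{2\xi/a}\le2\|\beta_J\|_2^{2\xi/a}.
\]
This gives (C\ref{c5}) and $\|\theta\|_1\le2$. Since $\lambda_{\min}(\Sigma)\ge1$, (C\ref{c4}) follows.

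We have $|x_j|\le|G_j|+\lambda U$. So the $x_j$, and hence $\beta^\top x$, have sub-Gaussian norms bounded by an absolute constant. Condition (C\ref{c2}) follows from $|\varepsilon|\le YU+|G_0|+|\beta^\top x|$. The second part of \eqref{extra} follows from $|y-E[y\mid x]|\le2YU+|G_0|$ and $P^{tr}(U=1)\le\tau$. For the first part, suppose that $J$ contains $k$ members of the group of $j\notin J$, with $k=0$ if $j$ is in no group. Then
\[
\|\Sigma_{J,J}^{-1}\Sigma_{J,j}\|_1=\frac{k\tau\lambda^2}{1+k\tau\lambda^2}<1 .
\]

For (C\ref{c6}), let $u=(u_0,\tilde u^\top)^\top$ satisfy $\|u\|=1$, so that $\|u\|_2\le1$. Then
\[
u^\top z=u_0+\tilde u^\top G+\lambda U\sum_{i,j}\zeta_{ij}\,\tilde u^\top\one_{I_{ij}},\qquad \sum_{i,j}(\tilde u^\top\one_{I_{ij}})^2\le h .
\]
In case (a), Khintchine's inequality bounds the $L_r$ norm of $u^\top z$ by $Cr^{1/2}(1+\tau^{1/r}\lambda h^{1/2})\le2Cr^{1/2}$. In cases (b) and (c), $h=\lambda=1$, so $u^\top z$ has a bounded sub-Gaussian norm. Thus (C\ref{c6}) holds for large $L$.

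\medskip\noindent{\sc Step IV: testing.}
At most $2^NQ^{N/2}$ words lie within Hamming distance $N/2$ of a given word. A maximal set of words with pairwise distances exceeding $N/2$ therefore has size $M\ge(Q^{1/2}/2)^N$. For large $n$, $\log M\ge\frac15N\log p$. Let $\mathcal P_n$ consist of the corresponding models. For two distinct words in this set, the squared test distance between the best linear predictors is at least
\[
\|\beta^{\mathbf j}-\beta^{\mathbf j'}\|_2^2\ge\|\beta^{\mathbf j}\|_2^2\ge c_1\psi_n^*/900 .
\]
Hence a predictor with MCPE below $c_1\psi_n^*/3600$ identifies the word by the minimum distance rule.

Let $P_{\mathbf j}$ be the law of the training sample, and let $P_0$ be its law when $\phi=0$. One observation is a function of $(G_0,G,\zeta,U\chi)$. The chi-square divergence of the law of this vector from its law for $\phi=0$ is at most $\phi^2P^{tr}(U=1)$. So \eqref{par} gives $\mathrm{KL}(P_{\mathbf j},P_0)\le\frac1{25}N\log p$. By Fano's inequality, every rule for identifying the word has maximal error probability at least
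\[
1-\frac{\max_{\mathbf j}\mathrm{KL}(P_{\mathbf j},P_0)+\log2}{\log M}\ge\frac45-\frac{5\log2}{\log p}\ge\frac12
\]
for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{noadapt}]
Take $\tau=(2n)^{-q/(1+q)}$, which is at most $1/2$ for large $n$. Let $I\subset\{2,\dots,p\}$ have size $h=\lfloor1/\tau\rfloor$, and let $\zeta$ be an independent symmetric sign. For $\lambda\in\{0,1\}$, set
\[
x=G+\lambda U\zeta\one_I,\qquad y=\tau\one_I^\top G-\lambda U\zeta+G_0 .
\]
For $\lambda=0$, the test inputs are Gaussian and $\beta=\tau\one_I$, so $\|\beta\|_1\le1$. For $\lambda=1$, $\Ete[xy]=\tau\one_I-\tau\one_I=0$, so $\beta=0$. In both models $\alpha=0$ and $\lambda_{\min}(\Sigma)\ge1$, and $\varepsilon$ and the $x_j$ have bounded sub-Gaussian norms. The stated conditions therefore hold, and $w$ is the same in both models.

Generate the two training samples from the same copies of $(G_0,G,\zeta)$. With probability at least $1-n\tau^{1+1/q}=1/2$, no observation has $U=1$. The samples, and hence the predictors, then coincide. On $\{U=0\}$ the test inputs also coincide, and the squared distance between the two best linear predictors over this event is
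\[
\Ete[(1-U)(\tau\one_I^\top G)^2]=(1-\tau)h\tau^2\ge\tau/4 .
\]
By the triangle inequality, a common predictor has MCPE at least $\tau/16$ in one of the two models. The probabilities of these two events sum to at least $1/2$, so one of them is at least $1/4$.
\end{proof}

\end{document}
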